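\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\begin{document}

\title{\bf Minimax Analysis of Nonconvex Distributed Stochastic Coordinate-Difference Methods with an Arbitrary Set of Spacings}
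\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ agents that seek a stationary point of a smooth nonconvex stochastic cost on $\R^p$ and observe only finite differences along coordinate axes, as in the ZODIAC algorithm of Zhang et al. The spacings of the differences must belong to a given set $\cD$. For every $\cD$, we determine the minimax expected squared gradient norm after $N$ differences up to universal constants, provided that the horizon exceeds an explicit transient and $p\ge C\log^2(2N)$. Below the trivial bound, the error is of order $p\cR(N)$, where $\cR$ is determined by the cheapest way to form a short displacement from steps in $\cD$.
Three consequences hold in this regime. First, no $m\ge2$ fixed spacings give $\cR(N)=o(N^{-(m-1)/(3m-2)})$, and badly approximable spacings attain this exponent. Second, under independent measurement noise the error is of order $(p^3/N)^{1/3}$, whereas a single agent using random directions attains $(p^2/N)^{1/3}$. Third, without measurement noise and with fixed total gradient variance, the best rate is $\sqrt{p/N}$, and it requires spacings of order at most $(pN)^{-1/4}$. With one coordinate per round, this is where the smoothing schedule of ZODIAC ends.
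\end{abstract}

\section{Introduction}\label{sec:intro}

We study how accurately a network of $n$ agents can find a stationary point of
\begin{align}\label{eq:problem}
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\E_{\xi_i}[F_i(x,\xi_i)],\qquad x\in\R^p,
\end{align}
from zeroth-order (ZO) information along the coordinate axes. The functions are smooth but need not be convex. Agent $i$ observes differences $F_i(x+\delta e_j,\xi_i)-F_i(x,\xi_i)$, possibly with an additional measurement error. We call $\delta$ the \emph{spacing}; it is also known as the smoothing parameter.

Coordinate differences have been used in stochastic approximation since the work of Kiefer and Wolfowitz \cite{kiefer1952}. For nonconvex costs, Ghadimi and Lan analyzed Gaussian directions \cite{ghadimi2013}, Lian et al.\ analyzed random coordinates \cite{lian2016}, and Yi et al.\ obtained a linear speedup over networks with spherical directions \cite{yi2022}. Our starting point is the primal--dual coordinate method ZODIAC of Zhang et al.\ \cite{zodiac}, in which each agent measures $n_c$ coordinates per round. Treating the total gradient variance as a constant, they state the rate $\cO(\sqrt{p/T})+\cO(n/T)$ after $T$ rounds when the spacing in round $k$ is $\cO((pn(k+1))^{-1/4})$.

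This guarantee asks the spacing to vanish. In a physical experiment, however, the spacing may be set by a few fixed sensor baselines, or small spacings may be useless because of measurement error. The usual analysis then leaves a squared bias of order $p\delta^2$. That bias is not a limit on all algorithms: a step of $\delta_1$ forward and a step of $\delta_2$ back reveal a difference of spacing $\delta_1-\delta_2$, at the price of more noise. We ask what the limit is.

Existing lower bounds do not answer this question. Carmon et al.\ \cite{carmon2020} and Arjevani et al.\ \cite{arjevani2023} treated exact and stochastic gradients, and Duchi et al.\ \cite{duchi2015} treated convex two-point optimization. Recently, H.~Zhang et al.\ proved joint lower bounds in dimension and accuracy for nonconvex ZO optimization on a ball \cite{zhang2026}. Xia and Yuan proved that $\Omega(p\epsilon^{-4})$ evaluations are needed to find an $\epsilon$-stationary point on $\R^p$, when $p$ is at least of order $\epsilon^{-2}\log(1/\epsilon)$ \cite{xia2026}. These results allow arbitrary query points, so they detect neither a cost of using coordinates nor a dependence on the spacings. Lower bounds for finite-difference estimation of a single gradient appear in \cite{alabdulkareem2020,lam2020}. Spall showed that simultaneous perturbations can save a factor $p$ over the Kiefer--Wolfowitz recursion \cite{spall1992}, which is an asymptotic comparison of two particular algorithms. In statistics, Johnstone and Raimondo \cite{johnstone2004} and Pensky and Sapatinas \cite{pensky2011} showed that boxcar deconvolution is governed by Diophantine properties of the boxcar widths. The idea that badly approximable widths are the good ones belongs to that literature.

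In this paper, we determine the minimax error of coordinate-difference methods for every set $\cD$ of admissible spacings and every level of measurement noise. Let $N=nn_cT$, let $L_f$ be the smoothness constant, and let $\Delta$ bound the initial gap. If $T$ exceeds an explicit transient and $p\ge C\log^2(2N)$, then the minimax value of $\E[\|\nabla f(\hat x)\|^2]$ is within universal constants of $\min\{p\cR(N),L_f\Delta\}$, where
\begin{align}\label{eq:rate}
\cR(N)=\inf_{h>0}\Big\{L_f^2h^2+\Gamma(h)\sqrt{L_f\Delta/N}\Big\}.
\end{align}
Here $\Gamma(h)$ is the least noise per unit of displacement among walks on the line that have steps in $\pm\cD$ and end in $(0,h]$. Thus, adding differences along one axis at a time is optimal, even among algorithms that query anywhere and pool all their data.

In the same regime, formula \eqref{eq:rate} gives the best exponent for $m$ fixed spacings, which is $1/4$ for two spacings and $2/7$ for three. It shows that under measurement noise \emph{every} coordinate-difference method loses a factor $p$ to random directions. It also shows that the leading term in \cite{zodiac} can be improved by a factor of order $\sqrt{nn_c}$ and no more, and that the exponent $1/4$ in its smoothing schedule cannot be lowered.

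Our hard instances use hidden directions that must be found in order, following \cite{carmon2020,arjevani2023}. Gating each stage by a separate estimation problem is also the plan of \cite{xia2026}, and recursive constructions of long hidden paths in low dimension appear in \cite{zhou2026,ou2026}. The new ingredient is a folding map, built from $\Gamma$, that is linear near the origin and nearly invariant under every admissible shift. We arrange the instance so that all clues about unfinished stages pass through this map.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} presents an algorithm and the matching lower bound. Section~\ref{sec:examples} evaluates the rate in examples, and Section~\ref{sec:conclusions} concludes. The hard functions are constructed in the appendix.

\medskip
\noindent{\bf Notations}: We write $[n]=\{1,\dots,n\}$, $e_j$ for the $j$th coordinate vector, and $\|\cdot\|$ for the Euclidean or operator norm. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. Let $\cC_q=\{\pm q^{-1/2}\}^q$. If $u$ is uniform on $\cC_q$ and $v\ne0$ is fixed, Hoeffding's inequality gives
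\begin{align}\label{eq:hoeffding}
\PP\big(\ip{u}{v}\ge\|v\|/2\big)\le e^{-q/8}.
\end{align}

\section{Preliminaries}\label{sec:prelim}

\subsection{Communication Graph}
The agents are the vertices of an undirected graph $\cG$ with diameter $d_\cG$. In each round, every agent takes measurements and then exchanges messages with its neighbors.

\subsection{Smooth Functions}
A differentiable function is \emph{$L_f$-smooth} if its gradient is $L_f$-Lipschitz. For such a function and all $x,g\in\R^p$,
\begin{align}\label{eq:descent}
f\Big(x-\frac{g}{L_f}\Big)\le f(x)-\frac{\|\nabla f(x)\|^2}{2L_f}+\frac{\|g-\nabla f(x)\|^2}{2L_f}.
\end{align}
In particular, $\|\nabla f(0)\|^2\le2L_f(f(0)-\inf f)$.

\subsection{Coordinate Differences}\label{sec:oracle}
Fix a nonempty set $\cD\subseteq(0,\infty)$, a noise level $\sigma_0\ge0$, and $n_c\in[p]$. In each round, agent $i$ chooses at most $n_c$ triples $(x,j,\delta)\in\R^p\times[p]\times\cD$ with distinct indices $j$. A fresh independent sample $\xi_i$ is then drawn, and for each triple the agent observes
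\begin{align}\label{eq:oracle}
F_i(x+\delta e_j,\xi_i)-F_i(x,\xi_i)+\omega,
\end{align}
where the errors $\omega\sim\mathcal N(0,\sigma_0^2)$ are independent. The two function values are not revealed separately. Both estimators in \cite{zodiac} fit this model with $\sigma_0=0$, since a central difference of radius $\delta$ has spacing $2\delta$ and base point $x-\delta e_j$.

An algorithm may be adaptive and randomized, and it knows all problem parameters. After $T$ rounds it returns a point $\hat x$, which may depend on the data of all agents. This covers time-averaged guarantees such as that of \cite{zodiac}, by taking $\hat x$ to be the network average in a uniformly random round.

\subsection{Assumptions}

\begin{assumption}\label{ass:graph}
Any two agents are joined by a path in $\cG$.
\end{assumption}
\begin{assumption}\label{ass:gap}
The cost $f$ attains its minimum $f^*$, and $f(0)-f^*\le\Delta$.
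\end{assumption}
\begin{assumption}\label{ass:smooth}
Each $F_i(\cdot,\xi_i)$ is almost surely $L_f$-smooth.
\end{assumption}
\begin{assumption}\label{ass:var}
For all $i$, $j$ and $x$, $\E[(\partial_jF_i(x,\xi_i)-\partial_jf_i(x))^2]\le\zeta^2$. We put $\sigma_1^2=p\zeta^2$.
\end{assumption}
\begin{assumption}\label{ass:similar}
For all $i$ and $x$, $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma_2$.
\end{assumption}

\begin{remark}
These are the assumptions of \cite{zodiac}, with the initial gap made explicit. We take $L_f,\Delta,\zeta>0$ and $\sigma_2\ge0$. Our upper bound does not use Assumption~\ref{ass:similar}, and our hard instances satisfy it with $\sigma_2=0$.
\end{remark}

The \emph{minimax error} $\cE_T$ is the infimum, over $T$-round algorithms, of the supremum of $\E[\|\nabla f(\hat x)\|^2]$ over instances satisfying Assumptions~\ref{ass:gap}--\ref{ass:similar}.

\section{An Algorithm and a Matching Lower Bound}\label{sec:main}

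\subsection{Algorithm Description}

The observation \eqref{eq:oracle} has mean $f_i(x+\delta e_j)-f_i(x)$. Writing the difference as an integral of $\partial_jF_i$ and applying Minkowski's inequality, we see that its standard deviation is at most
\[
\nu(\delta)=\sqrt{\zeta^2\delta^2+\sigma_0^2}.
\]

\begin{definition}
A \emph{walk} is a finite sequence $\bt=(t_1,\dots,t_J)$ with $|t_r|\in\cD$ for all $r$. Its \emph{displacement} is $\ell(\bt)=\sum_rt_r$ and its \emph{cost} is $\nu(\bt)=\sum_r\nu(|t_r|)$. For $h>0$, let
\begin{align}\label{eq:Gamma}
\Gamma(h)=\inf\Big\{\frac{\nu(\bt)}{\ell(\bt)}:\ 0<\ell(\bt)\le h\Big\},\qquad\inf\emptyset=\infty.
\end{align}
\end{definition}

The function $\Gamma$ is nonincreasing, at least $\zeta$, and finite for large $h$. Hence the rate \eqref{eq:rate} satisfies
\begin{align}\label{eq:Rlower}
\zeta\sqrt{L_f\Delta/N}\le\cR(N)<\infty.
\end{align}

Algorithm~\ref{alg:walk} is minibatch gradient descent in which each partial derivative is estimated along a walk. A negative step is measured from its other endpoint, and the sign of the observation is reversed. The coordinates are processed in groups of at most $n_c$. If $n_c=1$ or the walk has a single step, then each round uses one base point, as in the forward estimator of \cite{zodiac}.

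\begin{algorithm}[ht]
\caption{Coordinate differences along a walk}\label{alg:walk}
\begin{algorithmic}[1]
\STATE \textbf{Input}: a walk $\bt$ with $\ell(\bt)>0$, a number $B>0$, and an integer $I\ge1$.
\STATE \textbf{Initialize}: $x_0=0$, $\tau_0=0$, $\tau_r=t_1+\dots+t_r$, and $B_r=\lceil B\nu(|t_r|)/\nu(\bt)\rceil$.
\FOR{$k=0,\dots,I-1$}
\FOR{$i=1,\dots,n$ in parallel}
\STATE For all $j\in[p]$ and $r\in[J]$, measure the increment from $x_k+\tau_{r-1}e_j$ to $x_k+\tau_re_j$ in $B_r$ rounds, and let $Y_{i,j,r}$ be the average;
\STATE Set $g_{i,k}=\ell(\bt)^{-1}\sum_{j,r}Y_{i,j,r}e_j$.
\ENDFOR
\STATE Compute and distribute $g_k=\frac1n\sum_ig_{i,k}$ on a breadth-first tree, in at most $2d_\cG$ rounds;
\STATE Every agent sets $x_{k+1}=x_k-g_k/L_f$.
\ENDFOR
\STATE \textbf{Output}: $\hat x=x_k$, with $k$ uniform on $\{0,\dots,I-1\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Minimax Analysis}

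\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that the following holds under Assumptions~\ref{ass:graph}--\ref{ass:similar}, for the observations \eqref{eq:oracle} with any nonempty $\cD\subseteq(0,\infty)$ and any $\sigma_0\ge0$. Let
\[
N=nn_cT,\qquad T_0=\frac{nL_f\Delta}{n_c\zeta^2}\Big(1+\frac{n_cd_\cG}{p}\Big)^2.
\]
\begin{itemize}
\item[(a)] If $T\ge T_0$, then $\cE_T\le40\min\{p\cR(N),L_f\Delta\}$.
\item[(b)] If $N\ge L_f\Delta/\zeta^2$ and $p\ge C\log^2(2N)$, then $\cE_T\ge c\min\{p\cR(N),L_f\Delta\}$. This holds even if every observation is immediately available to all agents.
\end{itemize}
In particular, if $T\ge T_0$ and $p\ge C\log^2(2N)$, then $\cE_T\asymp\min\{p\cR(N),L_f\Delta\}$.
\end{theorem}

The proof rests on three lemmas. The first shows that a nearly optimal walk need not have many steps.

\begin{lemma}\label{lem:walk}
If $\Gamma(h)<\infty$, there is a walk $\bt$ with $0<\ell(\bt)\le3h/2$, with $\nu(\bt)\le4\Gamma(h)\ell(\bt)$, and with at most $2\Gamma(h)/\zeta$ steps.
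\end{lemma}
\begin{proof}
Write $\Gamma=\Gamma(h)$. If some $\delta\in\cD\cap(0,h]$ has $\nu(\delta)\le4\Gamma\delta$, use the single step $\delta$. Otherwise, take a walk with displacement $\ell_0\in(0,h]$ and cost at most $2\Gamma\ell_0$. Its steps of size at most $h$ have total size at most $2\Gamma\ell_0/(4\Gamma)=\ell_0/2$. Deleting them leaves a walk with displacement in $[\ell_0/2,3\ell_0/2]$ and cost at most $2\Gamma\ell_0$. Each remaining step costs more than $\zeta h$, so at most $2\Gamma/\zeta$ steps remain.
\end{proof}

The second lemma is the dual statement. If all walks with a short displacement are expensive, then some function has unit slope near the origin and is barely changed by any admissible shift.

\begin{lemma}[Folding map]\label{lem:fold}
Let $h>0$, $h_0=h/12$, and let $\gamma$ be a real number with $0<\gamma\le\Gamma(h)$. There is a $C^\infty$ function $\psi:\R\to\R$ such that
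\begin{subequations}
\begin{align}
&\psi(t)=t\ \text{ for }|t|\le2,\qquad|\psi|\le3,\qquad|\psi'|\le1,\qquad|\psi''|\le2,\label{eq:psi1}\\
&\Big|\psi\Big(t+\frac{\delta}{h_0}\Big)-\psi(t)\Big|\le\frac{\nu(\delta)}{\gamma h_0}\qquad\text{for all }t\in\R,\ \delta\in\cD.\label{eq:psi2}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Define
\[
\rho(\tau)=\inf_{\bt}\big\{|\tau-\ell(\bt)|+\nu(\bt)/\gamma\big\},
\]
where the empty walk is allowed. Then $\rho$ is $1$-Lipschitz and $0\le\rho(\tau)\le|\tau|$. Appending a step $\pm\delta$ to a walk shows that $|\rho(\tau+\delta)-\rho(\tau)|\le\nu(\delta)/\gamma$ for $\delta\in\cD$.

We claim that $\rho(\tau)=|\tau|$ for $|\tau|\le h/2$. If $|\ell(\bt)|>h$, then $|\tau-\ell(\bt)|\ge h/2\ge|\tau|$. If $|\ell(\bt)|\le h$, then $\nu(\bt)\ge\gamma|\ell(\bt)|$ by \eqref{eq:Gamma}, applied to $\bt$ or $-\bt$, and the triangle inequality gives $|\tau-\ell(\bt)|+\nu(\bt)/\gamma\ge|\tau|$. This proves the claim.

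Consequently, $\psi_0(t)=\min\{\rho(h_0(t+3))/h_0,\,6\}-3$ equals $t$ on $[-3,3]$. It is $1$-Lipschitz, is bounded by $3$ in absolute value, and satisfies \eqref{eq:psi2}. Let $\psi$ be its convolution with a smooth, even, unimodal probability density that is supported on $[-1,1]$ and bounded by $1$. The derivative of this density has $L^1$ norm at most $2$, so $\psi$ satisfies \eqref{eq:psi1}. Convolution preserves \eqref{eq:psi2}.
\end{proof}

The third lemma supplies the hard functions. Let $q,q',S$ be positive integers and $K=2^S$. We use the variable
\[
X=(y,b,z_1,\dots,z_S)\in\R^q\times\R^q\times(\R^{q'})^S.
\]
The functions depend on \emph{secrets} $u_1,\dots,u_{K-1}\in\cC_q$ and $w_1,\dots,w_{K-1}\in\cC_{q'}$. For $k\in[K-1]$, let $s(k)\in[S]$ be one plus the exponent of the largest power of $2$ dividing $k$. We say that $X$ is \emph{aligned with $w_k$} if $\ip{w_k}{z_{s(k)}}>\|z_{s(k)}\|/2$.

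\begin{lemma}\label{lem:hard}
There are universal constants $c_1,C_1>0$ with the following property. Suppose that $K^2e^{-q/8}<1$ and that $\psi\in C^\infty(\R)$ satisfies \eqref{eq:psi1}. To each choice of the secrets one can assign functions $W_1,\dots,W_K$ and $H$ of $X$ such that, with $\Phi=W_K-H$:
\begin{itemize}
\item[(i)] $\Phi$ is $C_1$-smooth, attains its minimum, and satisfies $\Phi(0)-\min\Phi\le C_1K$.
\item[(ii)] If $\|\nabla\Phi(X)\|<c_1$, then $X$ is aligned with $w_{K-1}$.
\item[(iii)] $W_k$ involves only the secrets $(u_l,w_l)_{l<k}$. If $k<K$, $\|y-u_k\|\ge1/2$, and $X$ is aligned with no $w_l$ with $l\ge k$, then $W_K(X)=W_k(X)$.
\item[(iv)] $H$ involves none of the $w_l$. If $X$ and $X'$ differ in only one coordinate, where they take the values $t/\sqrt q$ and $t'/\sqrt q$, then $|H(X)-H(X')|\le C_1|\psi(t)-\psi(t')|/q$.
\end{itemize}
\end{lemma}
\begin{proof}
See the appendix.
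\end{proof}

Informally, (ii) and (iii) force an algorithm to locate $u_1,\dots,u_{K-1}$ in turn. Until it locates $u_k$, its only information about $u_k$ comes from $H$, and (iv) makes that information weak.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The output $\hat x=0$ shows that $\cE_T\le2L_f\Delta$. Now fix $h$ with $\Gamma=\Gamma(h)<\infty$. Take the walk of Lemma~\ref{lem:walk}, with $J$ steps and displacement $\ell$, and set
\[
B=\frac{\Gamma}{n}\sqrt{\frac{N}{L_f\Delta}},\qquad
I=\Big\lfloor\frac{n_cT}{6pB}\Big\rfloor=\Big\lfloor\frac{\sqrt{L_f\Delta N}}{6p\Gamma}\Big\rfloor .
\]
If $I=0$, then $\cE_T\le2L_f\Delta\le12p\Gamma\sqrt{L_f\Delta/N}$. Suppose that $I\ge1$. Since $T\ge T_0$,
\[
B\ge\frac\Gamma\zeta\Big(1+\frac{n_cd_\cG}{p}\Big)\ge\frac J2+\frac{n_cd_\cG}{p}.
\]
One iteration of Algorithm~\ref{alg:walk} therefore takes at most $\lceil p/n_c\rceil(B+J)+2d_\cG\le6pB/n_c$ rounds, and $I$ iterations fit in $T$ rounds.

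Condition on $x_k$. The means of the increments telescope, so the $j$th entry of $g_k$ has mean $(f(x_k+\ell e_j)-f(x_k))/\ell$. This is within $L_f\ell/2\le L_fh$ of $\partial_jf(x_k)$. All measurements of a given coordinate use independent samples, so the variance of this entry is at most
\[
\frac1{n\ell^2}\sum_{r=1}^J\frac{\nu(|t_r|)^2}{B_r}\le\frac{\nu(\bt)^2}{nB\ell^2}\le\frac{16\Gamma^2}{nB}=16\Gamma\sqrt{L_f\Delta/N}.
\]
Summing \eqref{eq:descent} over $k$ and using $I\ge\sqrt{L_f\Delta N}/(12p\Gamma)$, we obtain
\[
\E[\|\nabla f(\hat x)\|^2]\le\frac{2L_f\Delta}{I}+pL_f^2h^2+16p\Gamma\sqrt{L_f\Delta/N}
\le pL_f^2h^2+40p\Gamma\sqrt{L_f\Delta/N}.
\]
Taking the infimum over $h$ proves (a).

\medskip
(b) \emph{Step 1: The instances.} Write $\cR=\cR(N)$ and define $h,h_0,\gamma,q,\lambda$ by
\[
L_f^2h^2=\frac12\min\Big\{\cR,\frac{L_f\Delta}{p}\Big\},\quad h_0=\frac h{12},\quad
\gamma=\frac{\cR}{2}\sqrt{\frac{N}{L_f\Delta}},\quad q=\Big\lfloor\frac p4\Big\rfloor,\quad\lambda=h_0\sqrt q.
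\]
By \eqref{eq:rate}, $\Gamma(h)\sqrt{L_f\Delta/N}\ge\cR-L_f^2h^2\ge\cR/2$. Hence $\gamma\le\Gamma(h)$, and Lemma~\ref{lem:fold} provides $\psi$. Let $K=2^S$ be the largest power of $2$ not exceeding
\[
\frac{\Delta}{L_f\lambda^2}=\frac{288}{q}\max\Big\{\frac{L_f\Delta}{\cR},\,p\Big\},
\]
and let $q'=\lfloor p/(2S)\rfloor$. By \eqref{eq:Rlower} and $N\ge L_f\Delta/\zeta^2$, we have $L_f\Delta/\cR\le N$. Since $4\le p/q\le8$, it follows that $1024\le K\le2304N$ and $S=\cO(\log(2N))$. If the constant in $p\ge C\log^2(2N)$ is large enough, then $q'\ge1$ and
\begin{align}\label{eq:dimension}
K^2e^{-q/8}<1,\qquad(2N+1)Ke^{-q'/8}\le\frac14,\qquad2N+1\le e^{q/16}.
\end{align}

Draw the secrets independently and uniformly. For $x\in\R^p$, let $X$ consist of the first $2q+Sq'\le p$ coordinates of $x/\lambda$. Give all agents the same functions
\[
f(x)=\frac{L_f\lambda^2}{C_1}\Phi(X),\qquad F_i(x,\xi_i)=f(x)+\zeta\ip{\xi_i}{x},\qquad\xi_i\sim\mathcal N(0,\boldsymbol I_p).
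\]
Assumptions~\ref{ass:gap}--\ref{ass:similar} hold by Lemma~\ref{lem:hard}(i). Measurements that share a sample use distinct coordinates. Hence each observation equals $f(x+\delta e_j)-f(x)$ plus a fresh $\mathcal N(0,\nu(\delta)^2)$ error. It suffices to consider one centralized algorithm that makes $N$ such measurements sequentially. It \emph{presents} $2N+1$ points in order: the two endpoints of each measurement, and finally $\hat x$.

\emph{Step 2: Three experiments.} We keep a counter $k$, initially $1$. Whenever a point $X=(y,b,z_1,\dots,z_S)$ is presented, we increase $k$ repeatedly for as long as $k<K$ and $\|y-u_k\|<1/2$. Using the updated counter, we assign to the point the value
\[
\begin{cases}
W_K(X)-H(X)&\text{in experiment }0,\\
W_k(X)-H(X)&\text{in experiment }1,\\
W_k(X)&\text{in experiment }2.
\end{cases}
\]
A measurement returns $L_f\lambda^2/C_1$ times the difference of the values of its endpoints, plus the Gaussian error. Experiment $0$ is the true one. Let $\PP_0,\PP_1,\PP_2$ be the joint laws of the secrets, the random seed of the algorithm, and the observations.

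Call a presented point \emph{premature} if it is aligned with some $w_l$ with $l\ge k$, where $k$ is the updated counter. Let $\mathcal B$ be the event that some point is premature, and let $\mathcal A_l$ be the event that the counter reaches $l$. By Lemma~\ref{lem:hard}(iii), experiments $0$ and $1$, run with the same randomness, present the same points up to and including the first premature one. By Lemma~\ref{lem:hard}(ii), an output with a small gradient is premature unless the counter equals $K$. Therefore
\begin{align}\label{eq:success}
\PP_0\Big(\|\nabla f(\hat x)\|<\frac{c_1L_f\lambda}{C_1}\Big)\le\PP_0(\mathcal B\cup\mathcal A_K)=\PP_1(\mathcal B\cup\mathcal A_K).
\end{align}

\emph{Step 3: Premature points are unlikely.} Fix $l<K$, and run experiment $1$ with the counter capped at $l$. By Lemma~\ref{lem:hard}(iii) and (iv), the points of this run are independent of $w_l$. They agree with those of the uncapped run for as long as its counter is at most $l$. By \eqref{eq:hoeffding}, each of them is aligned with $w_l$ with probability at most $e^{-q'/8}$. A union bound over the points and over $l$ gives $\PP_1(\mathcal B)\le1/4$, by \eqref{eq:dimension}.

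\emph{Step 4: Without $H$, every $u_l$ must be guessed.} Fix $l<K$, and run experiment $2$ with the counter capped at $l$. This run does not involve $u_l$, and it determines whether $\mathcal A_l$ occurs. It presents the same points as the uncapped run up to and including the point at which the uncapped counter passes $l$. So $\mathcal A_{l+1}$ requires both $\mathcal A_l$ and that one of the $2N+1$ points of the capped run has $\|y-u_l\|<1/2$. That inequality implies $y\ne0$ and
\[
\ip{u_l}{y}>\tfrac12\big(\|y\|^2+\tfrac34\big)\ge\tfrac12\|y\|.
\]
By \eqref{eq:hoeffding} and \eqref{eq:dimension}, $\PP_2(\mathcal A_{l+1})\le e^{-q/16}\PP_2(\mathcal A_l)$. Hence
\begin{align}\label{eq:guess}
\PP_2(\mathcal A_K)\le e^{-q(K-1)/16}\le e^{-qK/32}.
\end{align}

\emph{Step 5: $H$ carries little information.} Given the secrets, the seed and the earlier observations, the next measurement and the counter values are the same in experiments $1$ and $2$. In both, the next observation is Gaussian with variance $\nu(\delta)^2$. Increasing $x_j$ by $\delta$ increases $\sqrt q\,x_j/\lambda$ by $\delta/h_0$. By Lemma~\ref{lem:hard}(iv) and \eqref{eq:psi2}, the two means differ by at most
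\[
\frac{L_f\lambda^2}{C_1}\cdot\frac{C_1}{q}\cdot\frac{\nu(\delta)}{\gamma h_0}=\frac{L_fh_0}{\gamma}\,\nu(\delta).
\]
We apply the chain rule for the Kullback--Leibler divergence, and then use $\cR\ge288L_f^2h_0^2$ and $\Delta/(L_f\lambda^2)\le2K$:
\[
\KL(\PP_1\|\PP_2)\le\frac{NL_f^2h_0^2}{2\gamma^2}=\frac{2L_f^3h_0^2\Delta}{\cR^2}\le\frac{2q}{288^2}\cdot\frac{\Delta}{L_f\lambda^2}\le\frac{qK}{144^2}.
\]
The data processing inequality, applied to the indicator of $\mathcal A_K$, gives
\[
\PP_1(\mathcal A_K)\log\frac1{\PP_2(\mathcal A_K)}\le\KL(\PP_1\|\PP_2)+\log2 .
\]
With \eqref{eq:guess}, this yields $\PP_1(\mathcal A_K)\le32/144^2+32\log2/(qK)\le1/4$.

The probability in \eqref{eq:success} is thus at most $1/2$. For some fixed choice of the secrets, we conclude that
\[
\E[\|\nabla f(\hat x)\|^2]\ge\frac{c_1^2}{2C_1^2}\,qL_f^2h_0^2\ge c\min\{p\cR,L_f\Delta\}.\qedhere
\]
\end{proof}

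\section{Examples}\label{sec:examples}

We now compute $\cR(N)$, which for given $\zeta$ does not depend on $p$. Every conclusion about $\cE_T$ in this section assumes that $T\ge T_0$, $p\ge C\log^2(2N)$ and $p\cR(N)\le L_f\Delta$, so that $\cE_T\asymp p\cR(N)$.

\subsection{Finitely Many Spacings}

\begin{corollary}\label{cor:finite}
Fix $L_f,\Delta,\zeta,\sigma_0$ and $\cD=\{\delta_1,\dots,\delta_m\}$ with $m\ge2$. Constants in this statement and its proof may depend on these data. Let $\alpha_m=(m-1)/(3m-2)$.
\begin{itemize}
\item[(i)] $\cR(N)\to0$ if and only if some ratio $\delta_r/\delta_1$ is irrational.
\item[(ii)] For every such $\cD$, $\limsup_{N\to\infty}N^{\alpha_m}\cR(N)>0$. If $m=2$ and $\delta_2/\delta_1$ is a Liouville number, then $\limsup_{N\to\infty}N^{\alpha}\cR(N)=\infty$ for every $\alpha>0$.
\item[(iii)] Suppose that $\cD$ is badly approximable, meaning that $|\sum_rk_r\delta_r|\ge c\|k\|_\infty^{1-m}$ for all nonzero $k\in\Z^m$. Then $\cR(N)\asymp N^{-\alpha_m}$. One such set is given by $\delta_r=2^{(r-1)/m}\delta_1$.
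\end{itemize}
\end{corollary}
\begin{proof}
(i) The displacements of walks form the additive group generated by $\cD$. If all ratios are rational, this group is discrete. Then $\Gamma(h)=\infty$ for small $h$, and $\cR$ is bounded away from zero. Otherwise the group is dense, $\Gamma$ is finite everywhere, and $\cR(N)\to0$.

(ii) Let $Q$ be a positive integer and $\vartheta>0$, with $\dist(Q\delta_r/\delta_1,\Z)\le\vartheta$ for all $r$. Put $h_Q=\delta_1/(2Q)$. A walk with $J$ steps and displacement $\ell\in(0,h_Q]$ satisfies
\[
Q\ell/\delta_1=\dist(Q\ell/\delta_1,\Z)\le J\vartheta,
\]
and its cost is at least $cJ$. Hence $\Gamma(h_Q)\ge cQ/\vartheta$. Since $\Gamma$ is nonincreasing,
\[
\cR(N)\ge\min\Big\{L_f^2h_Q^2,\ \Gamma(h_Q)\sqrt{L_f\Delta/N}\Big\}\ge cQ^{-2}\qquad\text{whenever }N\le Q^6/\vartheta^2.
\]
If $\vartheta=Q^{-a}$ is possible for infinitely many $Q$, then taking $N=\lfloor Q^{6+2a}\rfloor$ gives $\cR(N)\ge cN^{-1/(3+a)}$ infinitely often. Dirichlet's theorem on simultaneous approximation \cite{schmidt1980} states that this is possible with $a=1/(m-1)$ for any $m-1$ real numbers $\delta_2/\delta_1,\dots,\delta_m/\delta_1$. For this value, $1/(3+a)=\alpha_m$. For a Liouville number, it is possible for every $a>0$ by definition.

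(iii) A walk with $J$ steps and displacement $\ell>0$ has $\ell\ge cJ^{1-m}$. Thus $J/\ell\ge c\ell^{-m/(m-1)}$, and $\Gamma(h)\ge ch^{-m/(m-1)}$ for all $h$. Conversely, the $(Q+1)^m$ sums $\sum_rk_r\delta_r$ with $k\in\{0,\dots,Q\}^m$ lie in an interval of length $CQ$, so two of them differ by at most $CQ^{1-m}$. Their difference gives a walk with at most $mQ$ steps and displacement in $[cQ^{1-m},CQ^{1-m}]$. Taking $Q=\lceil(C/h)^{1/(m-1)}\rceil$ shows that $\Gamma(h)\asymp h^{-m/(m-1)}$ for $h\le1$. The two terms in \eqref{eq:rate} balance at $h^2\asymp N^{-\alpha_m}$.

Finally, $x^m-2$ is irreducible, so $\sum_rk_r2^{(r-1)/m}$ is a nonzero algebraic integer for $k\ne0$. The product of its images under the $m$ embeddings of $\mathbb Q(2^{1/m})$ is a nonzero integer, and each image has modulus at most $C\|k\|_\infty$. This verifies the example.
\end{proof}

Part (ii) concerns spacings that are fixed independently of the horizon. The proof of the next corollary shows that two spacings tuned to the horizon can do better.

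\subsection{Small Spacings and Measurement Noise}

\begin{corollary}\label{cor:floor}
Let $\delta\ge0$ and $\cD=[\delta,\infty)\setminus\{0\}$. Then, with universal constants,
\begin{align}\label{eq:floor}
\cR(N)\asymp\zeta\sqrt{\frac{L_f\Delta}{N}}+L_f\Big(\frac{(\zeta^2\delta^2+\sigma_0^2)\Delta}{N}\Big)^{1/3}.
\end{align}
\end{corollary}
\begin{proof}
Every nonempty walk costs at least $\nu(\delta)$, so $\Gamma(h)\ge\max\{\zeta,\nu(\delta)/h\}$. If $h\ge\delta$, the walk $(h)$ gives $\Gamma(h)\le\zeta+\sigma_0/h$. If $h<\delta$, the walk $(\delta+h,-\delta)$ gives $\Gamma(h)\le3\nu(\delta)/h$. Hence $\Gamma(h)\asymp\zeta+\nu(\delta)/h$, and minimizing over $h$ in \eqref{eq:rate} gives \eqref{eq:floor}.
\end{proof}

\begin{remark}[Consequences for ZODIAC]
Let $\sigma_0=0$, and regard $L_f$, $\Delta$ and $\sigma_1=\sqrt p\,\zeta$ as constants. Then
\[
\cE_T\asymp\sqrt{\frac{p}{nn_cT}}+\Big(\frac{p^2\delta^2}{nn_cT}\Big)^{1/3}.
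\]
An algorithm using the same kind of measurements can therefore improve the term $\sqrt{p/T}$ of \cite{zodiac} by a factor of order $\sqrt{nn_c}$, and none can do better. The optimal rate is attainable if and only if $\delta=\cO((pnn_cT)^{-1/4})$. For $n_c=1$, this is the final value of the schedule in \cite{zodiac}, including its dependence on $p$ and $n$. A schedule that stays above $T^{-a}$ with $a<1/4$ leaves an error of order at least $(p^2/(nn_c))^{1/3}T^{-(1+2a)/3}$ for every algorithm.
\end{remark}

When $\sigma_0>0$, the second term of \eqref{eq:floor} remains even if all spacings are allowed. To compare it with other directions, we record a bound for the standard spherical estimator \cite{flaxman2005}. Bounds of this type are known, see \cite{akhavan2024}; we include a proof under the present assumptions.

\begin{proposition}\label{prop:sphere}
Let $n=n_c=1$, $\cD=(0,\infty)$ and $\sigma_0>0$, and suppose that Assumptions~\ref{ass:gap}--\ref{ass:var} hold. If $e_j$ in \eqref{eq:oracle} may be replaced by any unit vector, then $N$ measurements suffice for
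\[
\E[\|\nabla f(\hat x)\|^2]\le C\bigg(\frac{p^2L_f\Delta}{N}+\zeta\sqrt{\frac{p^2L_f\Delta}{N}}+L_f\Big(\frac{p^2\sigma_0^2\Delta}{N}\Big)^{1/3}\bigg).
\]
\end{proposition}
\begin{proof}
Let $v$ be uniform on the unit sphere, let $Y$ be the measured increment from $x-\delta v/2$ to $x+\delta v/2$, and put $g=pYv/\delta$. By the divergence theorem, $\E[g]$ is the average of $\nabla f$ over the ball of radius $\delta/2$ around $x$, so the bias is at most $L_f\delta/2$. Since $|Y-\omega-\delta\ip{\nabla F_1(x,\xi_1)}{v}|\le L_f\delta^2/4$,
\[
\E[\|g\|^2]\le2p\|\nabla f(x)\|^2+2p^2\zeta^2+p^2L_f^2\delta^2/8+p^2\sigma_0^2/\delta^2.
\]
Put $\bar\zeta=\zeta+\sigma_0/\delta$. The average of $B\ge4p^2$ independent copies of $g$ has mean squared error at most $\frac12\|\nabla f(x)\|^2+\frac12L_f^2\delta^2+2p^2\bar\zeta^2/B$. Take $\lfloor N/B\rfloor$ gradient steps of size $1/L_f$ from $0$ with these averages. Output a uniformly random one of the points at which the gradient was estimated, or $0$ if $B>N$. By \eqref{eq:descent},
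\[
\E[\|\nabla f(\hat x)\|^2]\le8L_f\Delta B/N+L_f^2\delta^2+4p^2\bar\zeta^2/B.
\]
Choose $B=4p^2+\lceil p\bar\zeta\sqrt{N/(L_f\Delta)}\rceil$ and $\delta$ with $L_f^2\delta^3=p\sigma_0\sqrt{L_f\Delta/N}$.
\end{proof}

Regard $L_f,\Delta,\zeta,\sigma_0$ as positive constants and let $N\ge p^2$. Random directions then give the error $\cO((p^2/N)^{1/3})$. In the regime of this section, Corollary~\ref{cor:floor} with $\delta=0$ shows that the best coordinate-difference method has error of order $(p^3/N)^{1/3}$. It needs on the order of $p$ times as many measurements for the same guarantee.

\section{Conclusions}\label{sec:conclusions}

We determined the minimax error of distributed nonconvex optimization from coordinate differences, for every set of spacings, after an explicit transient and in dimension $p\ge C\log^2(2N)$. The spacings and the noise enter only through the function $\Gamma$. This yields the best exponent for finitely many fixed spacings, a factor-$p$ separation from random directions under measurement noise, and the limits of the rate and smoothing schedule of ZODIAC. The lower bound does not cover a fixed dimension as $N\to\infty$, nor algorithms that observe the two function values separately.

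\begin{thebibliography}{99}

\bibitem{kiefer1952}
J.~Kiefer and J.~Wolfowitz, ``Stochastic estimation of the maximum of a regression function,'' \emph{Annals of Mathematical Statistics}, vol.~23, no.~3, pp.~462--466, 1952.

\bibitem{ghadimi2013}
S.~Ghadimi and G.~Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM Journal on Optimization}, vol.~23, no.~4, pp.~2341--2368, 2013.

\bibitem{lian2016}
X.~Lian, H.~Zhang, C.-J. Hsieh, Y.~Huang, and J.~Liu, ``A comprehensive linear speedup analysis for asynchronous stochastic parallel optimization from zeroth-order to first-order,'' in \emph{Advances in Neural Information Processing Systems}, 2016, pp.~3054--3062.

\bibitem{yi2022}
X.~Yi, S.~Zhang, T.~Yang, and K.~H. Johansson, ``Zeroth-order algorithms for stochastic distributed nonconvex optimization,'' \emph{Automatica}, vol.~142, 2022.

\bibitem{zodiac}
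S.~Zhang, Y.~Dong, D.~Xie, L.~Yao, C.~P. Bailey, and S.~Fu, ``Convergence analysis of nonconvex distributed stochastic zeroth-order coordinate method,'' \emph{arXiv:2103.12954}, 2021.

\bibitem{carmon2020}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, ``Lower bounds for finding stationary points I,'' \emph{Mathematical Programming}, vol.~184, pp.~71--120, 2020.

\bibitem{arjevani2023}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Mathematical Programming}, vol.~199, pp.~165--214, 2023.

\bibitem{duchi2015}
J.~C. Duchi, M.~I. Jordan, M.~J. Wainwright, and A.~Wibisono, ``Optimal rates for zero-order convex optimization: The power of two function evaluations,'' \emph{IEEE Transactions on Information Theory}, vol.~61, no.~5, pp.~2788--2806, 2015.

\bibitem{zhang2026}
H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin, ``Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls,'' \emph{arXiv:2610.00275}, 2026.

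\bibitem{xia2026}
Y.~Xia and X.-T. Yuan, ``On global joint lower bounds in zeroth-order nonconvex optimization,'' \emph{arXiv:2610.19652}, 2026.

\bibitem{alabdulkareem2020}
A.~Alabdulkareem and J.~Honorio, ``Information-theoretic lower bounds for zero-order stochastic gradient estimation,'' \emph{arXiv:2003.13881}, 2020.

\bibitem{lam2020}
H.~Lam, H.~Li, and X.~Zhang, ``Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations,'' \emph{arXiv:2007.04443}, 2020.

\bibitem{spall1992}
J.~C. Spall, ``Multivariate stochastic approximation using a simultaneous perturbation gradient approximation,'' \emph{IEEE Transactions on Automatic Control}, vol.~37, no.~3, pp.~332--341, 1992.

\bibitem{johnstone2004}
I.~M. Johnstone and M.~Raimondo, ``Periodic boxcar deconvolution and Diophantine approximation,'' \emph{Annals of Statistics}, vol.~32, no.~5, pp.~1781--1804, 2004.

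\bibitem{pensky2011}
M.~Pensky and T.~Sapatinas, ``Multichannel boxcar deconvolution with growing number of channels,'' \emph{arXiv:1102.2298}, 2011.

\bibitem{zhou2026}
H.~Zhou, C.~Liu, and T.~Suzuki, ``Gradient descent is optimal for nonconvex optimization when $d\ge7$,'' \emph{arXiv:2612.39689}, 2026.

\bibitem{ou2026}
W.~Ou, A.~Paudice, and X.~Wang, ``Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization,'' \emph{arXiv:2612.42959}.

\bibitem{schmidt1980}
W.~M. Schmidt, \emph{Diophantine Approximation}, Lecture Notes in Mathematics, vol.~785. Springer, 1980.

\bibitem{flaxman2005}
A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan, ``Online convex optimization in the bandit setting: Gradient descent without a gradient,'' in \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2005, pp.~385--394.

\bibitem{akhavan2024}
A.~Akhavan, E.~Chzhen, M.~Pontil, and A.~B. Tsybakov, ``Gradient-free optimization of highly smooth functions: Improved analysis and a new algorithm,'' \emph{Journal of Machine Learning Research}, vol.~25, 2024.

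\end{thebibliography}

\appendix
\section*{Appendix: Proof of Lemma~\ref{lem:hard}}

The function is a smooth binary decision tree. The blocks $z_s$ select a leaf $k$, and that leaf pulls $b$ toward a public address $a_k$. At this address, $H$ pulls $y$ toward $u_k$. Once $y$ is near $u_k$, the leaf reveals $w_k$, which leads to the next leaf.

\paragraph{Auxiliary functions.}
Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\beta(t)=\chi(2-8t)$. Then $\beta$ is nonincreasing, equals $1$ for $t\le1/8$, and vanishes for $t\ge1/4$. For $s\in[S]$, let $\Lambda_s=2^{2s/3}>1$ and
\[
P(t)=2\int_{-\infty}^t\chi(\tau+3)\chi(2-\tau)\,d\tau,\qquad
G_s(t)=2\int_{-\infty}^t\chi(\tau)\chi(2\Lambda_s+1-\tau)\,d\tau.
\]
These functions are nondecreasing, and their first two derivatives are bounded by a universal constant. We have $0\le P\le10$ and $P'=2$ on $[-2,1]$. Likewise, $0\le G_s\le6\Lambda_s$, $G_s=0$ on $(-\infty,0]$, and $G_s'=2$ on $[1,2\Lambda_s]$.

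Let $M(v)=\sqrt{1+\|v\|^2}$, so that $\nabla M(v)=v/M(v)$ and $\|\nabla^2M(v)\|\le1/M(v)$. For $k\in[K-1]$, define
\[
\phi_k(X)=2\ip{w_k}{z_{s(k)}}-M(z_{s(k)}).
\]
Then $\|\nabla\phi_k\|\le3$ and $\phi_k\le M(z_{s(k)})$. If $\phi_k(X)>0$, then $X$ is aligned with $w_k$.

\paragraph{The function $H$ and proof of (iv).}
By \eqref{eq:hoeffding}, a union bound, and $K^2e^{-q/8}<1$, there are $a_1,\dots,a_{K-1}\in\cC_q$ with pairwise inner products below $1/2$. Their pairwise distances exceed $1$. Fix them independently of the secrets. Define $\Psi:\R^q\to\R^q$ by $\Psi(v)_j=\psi(\sqrt q\,v_j)/\sqrt q$. This map is $1$-Lipschitz, fixes each point of $\cC_q$, and takes values in the box $[-3/\sqrt q,3/\sqrt q]^q$. Set
\[
H_0(y,b)=\sum_{k=1}^{K-1}\beta\big(\|\Psi(b)-a_k\|^2\big)\ip{u_k}{\Psi(y)}.
\]
The summands have disjoint supports, so $|H_0|\le3$. Each of $\ip{u_k}{\Psi(y)}$ and $\|\Psi(b)-a_k\|^2$ is bounded by a universal constant, has partial derivatives of size at most $8/\sqrt q$, and has a diagonal Hessian with entries of size at most $18$. Hence $\|\nabla H_0\|$ and $\|\nabla^2H_0\|$ are universally bounded. Fix a universal $\kappa\in(0,1]$ such that $\kappa\|\nabla H_0\|\le1/8$ everywhere, and let $H=\kappa H_0$.

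Regard $H$ as a function of $(\Psi(y),\Psi(b))$ on the product of the two boxes. There, each of its partial derivatives has size at most $C/\sqrt q$. The change described in (iv) alters at most one of these arguments, by $|\psi(t)-\psi(t')|/\sqrt q$. This proves (iv).

\paragraph{The tree.}
Take a complete binary tree whose leaves are numbered $1,\dots,K$ from left to right. Call the lowest common ancestor of leaves $k$ and $k+1$ \emph{node $k$}. This numbers the internal nodes by $[K-1]$, and node $k$ has height $s(k)$. We attach a \emph{reward} to every vertex. Leaf $K$ has reward $U_K=0$, and leaf $k<K$ has reward
\[
U_k=1+M(b)-M(b-a_k)+\beta\big(\|y-u_k\|^2\big)P(\phi_k)\in[0,12].
\]
Let $A_0=12$ and $A_s=2A_{s-1}+6\Lambda_s$, so that $A_s\le C2^s$. Suppose that node $k$ has height $s$ and that its left and right children have rewards $V^-$ and $V^+$. Its reward is
\begin{align}\label{eq:recursion}
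V_k=(1-\theta_k)V^-+\theta_k\,(A_{s-1}+V^+)+G_s(\phi_k),\qquad\theta_k=\chi\Big(\frac{\phi_k}{\Lambda_s}-1\Big).
\end{align}
By induction, rewards at height $s$ lie in $[0,A_s]$. In particular,
\begin{align}\label{eq:jump}
0\le A_{s-1}+V^+-V^-\le2A_{s-1}.
\end{align}
Let $V$ be the reward of the root, and define
\[
W_K=\sum_{s=1}^SM(z_s)+M(b)+\frac\kappa2\|y\|^2-V.
\]
For $k<K$, define $W_k$ by the same formulas after replacing $\theta_l$, $G_{s(l)}(\phi_l)$ and $\beta(\|y-u_l\|^2)P(\phi_l)$ by zero for every $l\ge k$.

\paragraph{Proof of (iii).}
By construction, $W_k$ involves only $(u_l,w_l)_{l<k}$. Under the hypotheses of (iii), $\phi_l\le0$ for all $l\ge k$, so $\theta_l=G_{s(l)}(\phi_l)=0$ for these $l$. Also $\beta(\|y-u_k\|^2)=0$. Each leaf $l>k$ lies in the right subtree of node $l-1\ge k$, so its reward is multiplied by $\theta_{l-1}=0$. Thus none of the replacements changes the value at $X$.

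\paragraph{Proof of (i).}
Since $0\le V\le A_S$ and $|H|\le3$, the function $\Phi$ is coercive and $\Phi(0)-\min\Phi\le A_S+6\le CK$. For smoothness, it remains to bound $\nabla^2V$.

The leaf rewards have universally bounded gradients and Hessians. Consider a node $k$ of height $s$. The derivatives of $\theta_k$ vanish unless $\phi_k\ge\Lambda_s$, and in that case $\|\nabla^2\phi_k\|\le1/M(z_s)\le1/\Lambda_s$. Therefore
\[
\|\nabla\theta_k\|\le C/\Lambda_s,\qquad\|\nabla^2\theta_k\|\le C/\Lambda_s^2.
\]
By \eqref{eq:recursion} and \eqref{eq:jump}, $\|\nabla V_k\|\le\max\{\|\nabla V^-\|,\|\nabla V^+\|\}+CA_{s-1}/\Lambda_s+6$. Summing over the heights gives $\|\nabla V_k\|\le C2^{s/3}$. Differentiating \eqref{eq:recursion} twice gives
\begin{align*}
\nabla^2V_k&=(1-\theta_k)\nabla^2V^-+\theta_k\nabla^2V^++\nabla^2[G_s(\phi_k)]+E_k,\\
\|E_k\|&\le2\|\nabla\theta_k\|\,\|\nabla V^+-\nabla V^-\|+2A_{s-1}\|\nabla^2\theta_k\|\le C2^{-s/3}.
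\end{align*}
The matrix $\nabla^2[G_s(\phi_k)]$ has universally bounded norm and acts only on the block $z_s$. For a vector $v$, let $v_s$ denote its component in that block. Since the Hessians of the children enter as a convex combination, induction on the height yields
\[
|v^\top\nabla^2V\,v|\le C\|v\|^2+C\sum_{s=1}^S\big(\|v_s\|^2+2^{-s/3}\|v\|^2\big)\le C\|v\|^2.
\]
This proves (i).

\paragraph{Proof of (ii).}
We first record two estimates. Let $k\in[K-1]$, $z=z_{s(k)}$ and $\mu\ge0$, and put
\[
D_k(\mu)=\nabla M(z)-\mu\nabla_z\phi_k=(1+\mu)\frac{z}{M(z)}-2\mu w_k.
\]
Then
\begin{align}\label{eq:block}
\|D_k(\mu)\|\ge1\ \text{ if }\mu\ge2,\qquad\qquad\|D_k(\mu)\|\ge1/\sqrt{10}\ \text{ if }\phi_k\le-2.
\end{align}
The first estimate follows from $\|D_k(\mu)\|\ge2\mu-(1+\mu)$. For the second, $2\le-\phi_k\le3\|z\|+1$ gives $\|z\|\ge1/3$, and
\[
\ip{D_k(\mu)}{z}=\frac{\|z\|^2}{M(z)}-\mu\Big(\phi_k+\frac1{M(z)}\Big)\ge\frac{\|z\|^2}{M(z)}\ge\frac{\|z\|}{\sqrt{10}}.
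\]

Set $c_1=\kappa/9$ and suppose that $\|\nabla\Phi(X)\|<c_1$. Descend from the root as follows. At node $k$ of height $s$, turn left if $\phi_k\le1$, turn right if $\phi_k\ge2\Lambda_s$, and otherwise stop. At each node where we turn, $\theta_k\in\{0,1\}$ selects the child that we enter, and $\nabla\theta_k=0$. Hence $\nabla V(X)$ equals the gradient of the reward of the final vertex, plus the sum of $\nabla[G_{s(l)}(\phi_l)]$ over its proper ancestors $l$. There are three cases.

\emph{Case 1: We stop at an internal node $k$ of height $s$.} The terms $G_{s(l)}(\phi_l)$ of its proper ancestors do not involve $z_s$. The reward $V_k$ involves $\phi_l$ for the nodes $l$ of its subtree and, through its rightmost leaf, for at most one node of greater height. So $z_s$ enters only through $\phi_k$, and $\nabla_{z_s}\Phi=D_k(\mu)$, where
\[
\mu=G_s'(\phi_k)+\frac{\chi'(\phi_k/\Lambda_s-1)}{\Lambda_s}\,(A_{s-1}+V^+-V^-)+\pi_k\,\beta\big(\|y-u_k\|^2\big)P'(\phi_k)
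\]
and $\pi_k\ge0$ is the weight of leaf $k$ in $V_k$. Since $1<\phi_k<2\Lambda_s$, the first term equals $2$. The other two are nonnegative, by \eqref{eq:jump}. Thus $\|\nabla\Phi\|\ge1$ by \eqref{eq:block}, a contradiction.

\emph{Case 2: We reach a leaf $k<K$.} Then $\nabla_b\Phi=\nabla M(b-a_k)-\nabla_bH$. It follows that $\|\nabla M(b-a_k)\|<1/4$, and so $\|b-a_k\|^2<1/15$. Hence $\|\Psi(b)-a_k\|^2<1/8$, and at this $b$ we have $H(\cdot,b)=\kappa\ip{u_k}{\Psi(\cdot)}$. Consequently,
\[
\nabla_y\Phi=\kappa\big(y-\nabla_y\ip{u_k}{\Psi(y)}\big)-2\beta'\big(\|y-u_k\|^2\big)P(\phi_k)\,(y-u_k).
\]
For $t\in\R$ and $\varepsilon=\pm1$, we have $(t-\varepsilon)(t-\varepsilon\psi'(t))\ge(t-\varepsilon)^2/3$. Indeed, $\psi'(t)=1$ when $|t|\le2$. When $|t|>2$, both factors have the sign of $t$, and $|t-\varepsilon\psi'(t)|\ge|t|-1\ge|t-\varepsilon|/3$. Apply this with $t=\sqrt q\,y_j$ and $\varepsilon=\sqrt q\,(u_k)_j$, and sum over $j$. Since $\beta'\le0\le P$, we obtain
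\[
\ip{\nabla_y\Phi}{y-u_k}\ge\frac\kappa3\|y-u_k\|^2.
\]
Thus $\|y-u_k\|<1/3$ and $\beta(\|y-u_k\|^2)=1$.

Leaf $k$ lies in the left subtree of node $k$, so we turned left there and $\phi_k\le1$. Node $k$ is the only ancestor of this leaf with height $s(k)$. Therefore $\nabla_{z_{s(k)}}\Phi=D_k(\mu)$ with $\mu=G_{s(k)}'(\phi_k)+P'(\phi_k)\ge0$. Either $\phi_k\le-2$, or $\phi_k\in[-2,1]$ and $\mu\ge2$. In both situations, \eqref{eq:block} contradicts $\|\nabla\Phi\|<c_1$.

\emph{Case 3: We reach leaf $K$.} The last turn was a right turn at node $K-1$, so $\phi_{K-1}>0$ and $X$ is aligned with $w_{K-1}$. This is the only case left, which proves (ii). \qed

\end{document}
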